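# Differentiability of Shape Restricted Smoothing Splines under Arbitrary Convex Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for shape restricted smoothing splines are justified by assuming that the Euclidean projector onto the control constraint set is directionally differentiable. Convex sets need not have this property, and we ask when the dynamics make it unnecessary. For minimal linear systems with $m$ independent inputs, and under a rank condition on the design, we give two exact answers. The spline is B-differentiable at all data, for every closed convex set containing the origin, if and only if the system is controllable through each single input direction; it is then semismooth. The spline is continuously differentiable on an open dense set of data, for every closed convex set with the origin in its interior, if and only if $m=1$, or $m=2$ and the state matrix is nonzero. The positive results rest on an averaging estimate for planar projections. For two inputs and under a transversality condition, this estimate also shows that Newton's method converges locally with order at least $3/2$, with a radius and a constant common to all nearby constraint sets.

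## 1 Introduction

A smoothing spline balances fidelity to data against roughness. If roughness is measured by the input energy of a linear system, one obtains a control theoretic spline [6]. Restrictions such as monotonicity, convexity or bounded acceleration then take the form $u(t)\in\Omega$, where $\Omega\subseteq\mathbb R^m$ is closed and convex.

Shen and Lebair [17] showed that the optimal control is the Euclidean projection $\Pi_\Omega$ of an adjoint signal, and reduced the computation of the spline to an equation for its initial state. This equation is B-differentiable if $\Pi_\Omega$ is directionally differentiable, and semismooth if $\Pi_\Omega$ is semismooth. They regard directional differentiability of $\Pi_\Omega$ as critical, and it is one of their reasons for confining the convergence analysis to polyhedra.

The hypothesis is a real restriction. It holds for second order regular sets [3] and for tame sets [2]. On the other hand, Kruskal [11] found a counterexample in $\mathbb R^3$ and Shapiro [16] found one in $\mathbb R^2$, and even a $C^{1,1}$ boundary does not suffice [1]. General results on integral functions and differential equations transfer differentiability from the integrand [12, 13]. The finer rates of Dontchev, Qi and Qi [5] and of Yin, Ling and Qi [18] concern the scalar projector $\max(\cdot,0)$. Differentiability of a projection along a trajectory is used in [9], whereas Newton's method needs derivatives across trajectories.

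The spline, however, depends on $\Pi_\Omega$ only through integrals along curves. This suggests the following question: *for which systems does the integration restore differentiability, whatever the convex set may be?* Rademacher's theorem does not answer it, since curves are null sets when $m\ge2$, and Newton's method requires information on a whole neighborhood of the solution.

Under the standing assumptions H.1–H.2 of Section 2, our contributions are the following.

1. **All data.** The spline is B-differentiable everywhere for every closed convex $\Omega\ni0$ exactly when $(A,B\xi)$ is controllable for every $\xi\ne0$. The same condition characterizes semismoothness (Theorem 4.1).

2. **Generic data.** The spline is $C^1$ on an open dense set of data for every closed convex $\Omega$ with $0\in\operatorname{int}\Omega$ exactly when $m=1$, or $m=2$ and $A\neq0$. In every other case, some convex body with $C^{1,1}$ boundary destroys directional differentiability on a dense subset of a nonempty open set of data (Proposition 5.2 and Theorem 5.1).

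3. **Newton's method.** For $m=2$ and under a transversality condition, Newton's method has local order at least $3/2$, uniformly over nearby convex sets. In particular, the local estimate does not depend on the number of sides of a sufficiently close polygon (Theorem 6.1).

The main tool is an integration by parts away from a small set of times. The idea comes from van der Corput's lemma and velocity averaging [8]. It applies here because a planar projector is constant along normal rays, so that its derivative in one transversal direction determines its whole Jacobian.

Section 2 reduces the problem to averaged projections, which are studied in Section 3. Sections 4 and 5 contain the two classifications, and Section 6 treats Newton's method. Examples and concluding remarks follow in Sections 7 and 8.

## 2 Shape Restricted Smoothing Splines: Reduction to Averaged Projections

Let $A\in\mathbb R^{\ell\times\ell}$, $B\in\mathbb R^{\ell\times m}$ and $C\in\mathbb R^{p\times\ell}$, and let $\Omega\subseteq\mathbb R^m$ be nonempty, closed and convex. Fix design points $0=t_0<t_1<\dots<t_n=1$, weights $w_i>0$, and $\lambda>0$. For data $y=(y_i)\in\mathbb R^{np}$, the spline is the output $Cx$ of the trajectory that minimizes

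$$\sum_{i=1}^n w_i\|y_i-Cx(t_i)\|^2+\lambda\int_0^1\|u\|^2dt\quad\text{subject to}\quad \dot x=Ax+Bu,\ \ u(t)\in\Omega\ \text{a.e.},$$

with free initial state. We denote its vector of fitted values by $S_\Omega(y):=(Cx(t_i))_{i=1}^n$.

Put $C_i:=Ce^{At_i}$ and $I_k:=[t_k,t_{k+1}]$. We call an index $k$ *full* if the matrices obtained by stacking $C_1,\dots,C_k$ and $C_{k+1},\dots,C_n$ both have rank $\ell$. We assume throughout:

**H.1** $(A,B)$ is controllable, $(C,A)$ is observable, and $\operatorname{rank}B=m$.

**H.2** There is a full index.

By observability, H.2 holds for all sufficiently fine designs. The letters $c$ and $K$ denote positive constants whose values may change.

Let $M(t):=B^Te^{-A^Tt}$, which maps $\mathbb R^\ell$ onto $\mathbb R^m$. We call $q_v(t):=M(t)v$ an *arc*, and define the *averaged projections*

$$F_E(v):=\int_E M(t)^T\,\Pi_\Omega(q_v(t))\,dt,\qquad F_k:=F_{I_k}.$$

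For $z\in\mathbb R^\ell$, set $\chi_0=z$, $v_0=0$, and

$$\chi_{k+1}=\chi_k+F_k(v_k),\qquad v_{k+1}=v_k+\lambda^{-1}w_{k+1}C_{k+1}^T(C_{k+1}\chi_{k+1}-y_{k+1}).\tag{1}$$

Define

$$\widehat f(t,z):=Ce^{At}\big(\chi_k+F_{[t_k,t]}(v_k)\big)\ \text{ for }t\in I_k,\qquad H(z):=\lambda v_n.\tag{2}$$

It is shown in [17, Sections 3–4] that the spline exists, is unique, and equals $\widehat f(\cdot,z_*)$, where $z_*$ is the unique zero of $H$. The curves $q_{v_k(z_*)}|_{I_k}$, $1\le k\le n-1$, are called the *optimal arcs*.

A locally Lipschitz map $G$ is *B-differentiable* at $z$ if all one-sided directional derivatives $G'(z;h)$ exist. It is *semismooth* at $z$ if it is B-differentiable near $z$ and

$$G(z+h)-G(z)-G'(z+h;h)=o(\|h\|).\tag{3}$$

Condition (3) is equivalent to the same estimate with $G'(z+h;h)$ replaced by $Vh$, for all $V$ in Clarke's Jacobian $\partial G(z+h)$ [7, Theorem 7.4.3]. By [4, Proposition 2.6.4], it therefore suffices to check (3) for $z+h$ in any full-measure set of differentiability points. Both properties are preserved by composition [7, Propositions 3.1.6 and 7.4.4].

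They also pass to the inverse of a bi-Lipschitz bijection $G$. Indeed, the difference quotients of $G$ are uniformly bi-Lipschitz bijections. Hence so is $G'(z;\cdot)$, and its inverse is the directional derivative of $G^{-1}$. Applying the inverse of $G'(z+h;\cdot)$ to $G(z+h)-G(z)$ and using (3) gives (3) for $G^{-1}$.

Write $\Pi=\Pi_\Omega$ and $\rho=\operatorname{dist}(\cdot,\Omega)$. We use three classical facts.

- **(P1)** $\|\Pi x-\Pi x'\|^2\le\langle\Pi x-\Pi x',x-x'\rangle$ and $I-\Pi=\nabla(\rho^2/2)$. Where the Jacobian $\Pi'(x)$ exists, it is symmetric, $0\preceq\Pi'(x)\preceq I$, and $\Pi'(x)(x-\Pi x)=0$.
- **(P2)** At each $x\in\Omega$, $\Pi$ is directionally differentiable, and $\Pi'(x;\cdot)$ is the projector onto the tangent cone [19].
- **(P3)** If $\Omega$ has an interior point, $x\notin\Omega$, and $\partial\Omega$ is $C^2$ near $\Pi x$, then $\Pi$ is $C^1$ near $x$ [10].

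Convergence of convex sets means locally uniform convergence of their projectors. It is implied by Hausdorff convergence.

To describe the dependence on the data, put

$$L_ka:=-\sum_{i\le k}C_i^Ta_i,\qquad \mathcal N:=\ker L_n\subset\mathbb R^{np},\qquad \Lambda a:=(\lambda a_i/w_i)_{i=1}^n.$$

Let $Q$ be the orthogonal projector onto $\mathcal N$, and define $T:\mathcal N\to\mathcal N$ by

$$\langle T(a),b\rangle=\langle\Lambda a,b\rangle+\sum_{k=1}^{n-1}\langle F_k(L_ka),L_kb\rangle,\qquad b\in\mathcal N.\tag{4}$$

**Lemma 2.1.** *The map $T$, and each map $z\mapsto v_k(z)$ with $k$ full or $k=n$, are bi-Lipschitz bijections, with constants independent of $\Omega$ and $y$. Moreover, if $a=T^{-1}(Qy)$, then*

$$S_\Omega(y)=y-\Lambda a,\qquad v_k(z_*)=L_ka\quad(1\le k\le n).\tag{5}$$

*Proof.* Let $\Delta$ denote differences between two solutions of (1). By (P1), $\langle\Delta v_i,\Delta F_i\rangle\ge c\|\Delta F_i\|^2$. Summation by parts gives

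$$\langle\Delta v_k,\Delta\chi_k\rangle\ \ge\ \lambda^{-1}\sum_{i=1}^kw_i\|C_i\Delta\chi_i\|^2+c\sum_{i=1}^{k-1}\|\Delta\chi_{i+1}-\Delta\chi_i\|^2.$$

The right side is a positive definite form in $(\Delta\chi_1,\dots,\Delta\chi_k)$, and $\Delta\chi_1=\Delta z$. Hence $\|\Delta v_k\|\ge c\|\Delta z\|$. The map $v_k$ is Lipschitz, and its range is closed and, by invariance of domain, open. Thus it is onto.

The map $T$ is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection. Finally, let $a:=\Lambda^{-1}(y-S_\Omega(y))$. Then $v_k(z_*)=L_ka$ by (1), and $a\in\mathcal N$ because $H(z_*)=0$. Pairing $y=\Lambda a+(C_i\chi_i)_i$ with $b\in\mathcal N$ and summing by parts yields $Qy=T(a)$. □

In particular, $S_\Omega$ is B-differentiable at $y$ if and only if $T$ is B-differentiable at $a$.

The space $V_k:=L_k\mathcal N$ is the intersection of $\sum_{i\le k}\operatorname{Im}C_i^T$ and $\sum_{i>k}\operatorname{Im}C_i^T$. Hence $V_k=\mathbb R^\ell$ when $k$ is full, and H.2 gives

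$$V_k\supseteq\operatorname{Im}C_1^T\quad\text{or}\quad V_k\supseteq\operatorname{Im}C_n^T,\qquad 1\le k\le n-1.\tag{6}$$

## 3 Averaging of Planar Projections along Arcs

In this section $m=2$. For $x\notin\Omega$, let $\nu(x):=(x-\Pi x)/\rho(x)$.

**Definition 3.1.** A time $t$ is *regular* for $(\Omega,v)$ if one of the following holds:

- **(R1)** $q_v(t)\in\operatorname{int}\Omega$;
- **(R2)** $q_v(t)\notin\Omega$, and $\dot q_v(t)$ and $\ddot q_v(t)$ are not both multiples of $\nu(q_v(t))$;
- **(R3)** $\Omega$ has an interior point, $q_v(t)\in\partial\Omega$, and $\dot q_v(t)$ is neither parallel nor orthogonal to any unit outer normal at $q_v(t)$.

These conditions require no smoothness of $\partial\Omega$.

Let $\mathcal D$ be the set of $v$ such that $\Pi$ is differentiable at $q_v(t)$ for almost every $t$. It has full measure by the theorems of Rademacher and Fubini. For $v\in\mathcal D$, dominated convergence gives $F_E'(v)=\int_EM^T\Pi'(q_v)M\,dt$.

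**Lemma 3.1.** *Let $\bar t$ be regular for $(\bar\Omega,\bar v)$. There are an interval $J_0$ around $\bar t$, a ball $U$ around $\bar v$, and $K>0$ with the following property. For all $\Omega$ near $\bar\Omega$ and all intervals $J\subseteq J_0$, the map $F_J$ is $C^1$ on $U$, and*

$$\|F_J'(v^1)-F_J'(v^2)\|\le K\|v^1-v^2\|^{1/2},\qquad v^1,v^2\in U.\tag{7}$$

*Proof.* A Lipschitz map whose derivative agrees almost everywhere with a continuous function is $C^1$. It is thus enough to prove (7) for $v^1,v^2\in U\cap\mathcal D$. We shrink all neighborhoods as needed, so $\varepsilon:=\|v^1-v^2\|$ is small. Under (R1), $F_J$ is linear on $U$ and there is nothing to prove.

*The Jacobian along an arc.* Let $\eta$ be the rotation of $\nu$ by a right angle. At an exterior differentiability point, (P1) gives $\Pi'=\theta\eta\eta^T$ with $0\le\theta\le1$, and hence $\nu'=(1-\theta)\eta\eta^T/\rho$. Along $q=q_v$ with $v\in\mathcal D$, put $u:=\Pi(q)$ and $\omega:=\eta^T\dot q$. At almost every exterior time,

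$$\dot u=\theta\omega\eta,\qquad \|\dot\eta\|\le|\omega|/\rho,\qquad |\dot\omega-\eta^T\ddot q|\le K|\omega|/\rho.\tag{8}$$

Where $\omega\ne0$, it follows that $\Pi'(q)M=\dot u\,G$ with $G:=\eta^TM/\omega$.

*Integration by parts.* Use subscripts $1,2$ for the two arcs, and let $J'\subseteq J_0$ be an interval on which $\rho_1|\omega_1|\ge c\sqrt\varepsilon$. The second arc is then exterior on $J'$, and

$$\|u_1-u_2\|\le K\varepsilon,\qquad \|\eta_1-\eta_2\|+|\omega_1-\omega_2|\le K\varepsilon/\rho_1.$$

Thus $|\omega_2|\ge|\omega_1|/2$. Since $\rho_1$ and $|\omega_1|$ are bounded above, we obtain

$$\|G_1-G_2\|\le\frac{K\varepsilon}{\rho_1\omega_1^2},\qquad \|\dot G_1\|\le\frac K{\rho_1\omega_1^2}.$$

Write $\dot u_1G_1-\dot u_2G_2=\dot u_2(G_1-G_2)+(\dot u_1-\dot u_2)G_1$, multiply by $M^T$, and integrate the last term by parts. This gives

$$\|F_{J'}'(v^1)-F_{J'}'(v^2)\|\le K\varepsilon\Big(\sup_{J'}\frac1{|\omega_1|}+\int_{J'}\frac{dt}{\rho_1\omega_1^2}\Big).\tag{9}$$

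*Case (R2).* Here $\rho_1\ge c$. If $\omega\ne0$ at $(\bar t,\bar v,\bar\Omega)$, then $|\omega_1|\ge c$ and (9) proves (7). Otherwise $\eta^T\ddot q\ne0$ there. By (8), $\dot\omega_1$ then has a fixed sign and $|\dot\omega_1|\ge c$ almost everywhere on $J_0$. Hence $|\omega_1(t)|\ge c|t-t_*|$ for some $t_*\in J_0$. The times with $|t-t_*|\le\sqrt\varepsilon$ contribute at most $K\sqrt\varepsilon$ to (7), because $\|\Pi'\|\le1$. By (9), so do the at most two remaining intervals.

*Case (R3).* The unit outer normals of $\bar\Omega$ at $q_{\bar v}(\bar t)$ form a compact connected set. Reversing time if necessary, we may assume that all have positive inner product with $\dot q_{\bar v}(\bar t)$. Limits of normals of nearby sets are normals of $\bar\Omega$. Therefore, at exterior times of either arc,

$$|\omega_i|\ge c,\qquad \dot\rho_i=\nu_i^T\dot q_i\ge c.$$

It follows that there are $s_i\in J_0$ with $\rho_i=0$ for $t<s_i$ and $\rho_i\ge c(t-s_i)$ for $t>s_i$. Since $|\rho_1-\rho_2|\le K\varepsilon$, we have $|s_1-s_2|\le K\varepsilon$.

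By (P2), $\Pi'=I$ at every differentiability point in $\Omega$. The two integrands therefore agree almost everywhere for $t<s_1-\sqrt\varepsilon$. The times with $|t-s_1|\le\sqrt\varepsilon$ contribute at most $K\sqrt\varepsilon$. By (9), the later times contribute at most $K\varepsilon\log(1/\varepsilon)$. □

**Corollary 3.1.** *Let $E$ be a relatively open subset of a compact interval. Suppose that for almost every $t\in E$, either $t$ is regular for $(\Omega,v)$ or $\Pi$ is $C^1$ near $q_v(t)$. Then $F_E$ is strictly differentiable at $v$.*

*Proof.* Given $\delta>0$, cover $E$, up to measure $\delta$, by finitely many nonoverlapping intervals $J\subseteq E$ for which $F_J$ is $C^1$ near $v$. Near $v$, the map $F_E$ is then the sum of a $C^1$ map and a map with Lipschitz constant at most $K\delta$. Let $\delta\to0$. □

Call an arc *curved* if it is not contained in a line. By analyticity, a curved arc meets each line finitely often on $[0,1]$, and $\det(\dot q,\ddot q)$ has finitely many zeros there. Thus all but finitely many of its exterior times are regular. A curved arc may still spend positive time on $\partial\Omega$, and the next result allows for this.

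**Proposition 3.1.** *Suppose that $0\in\Omega$ and that $q_v$ is curved for every $v\ne0$. Then $F_J$ is semismooth on $\mathbb R^\ell$ for each compact interval $J\subseteq[0,1]$.*

*Proof.* For $v\ne0$, let $Z:=\{t\in J:q_v(t)\in\partial\Omega\}$. By Corollary 3.1, $F_{J\setminus Z}$ is strictly differentiable at $v$. By (P2) and dominated convergence, $F_Z$ is directionally differentiable at $v$, and so is $F_J$ at $0$. Thus $F_J$ is B-differentiable everywhere. It remains to check (3) for $v+h\in\mathcal D$.

*(i) $v\neq0$.* Only $F_Z$ needs attention. We may assume that $\Omega$ has an interior point, since otherwise $Z$ is finite. Put $x:=q_{v+h}(t)$ and $x_0:=q_v(t)$. By (P1), the remainder at $t\in Z$ is

$$\Pi x-x_0-\Pi'(x)(x-x_0)=(I-\Pi'(x))(\Pi x-x_0).\tag{10}$$

It vanishes if $x\in\operatorname{int}\Omega$, and otherwise $\Pi x\in\partial\Omega$. The boundary has only countably many corners. Hence for almost every $t\in Z$, it has a tangent line at $x_0$, spanned by $\dot q_v(t)$. When $\Pi x\in\partial\Omega$, we then have

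$$\Pi x-x_0=\alpha\,\dot q_v(t)+o(\|h\|),\qquad \alpha=O(\|h\|).$$

Let $r_h:=q_{v+h}-\Pi(q_{v+h})$. These functions are uniformly Lipschitz and converge uniformly to $r_0$, so $\dot r_h\to\dot r_0$ weakly in $L_2$. Also $\dot r_0=0$ almost everywhere on $Z$. Since $(I-\Pi')^2\preceq I-\Pi'$,

$$\int_Z\|(I-\Pi'(q_{v+h}))\dot q_{v+h}\|^2dt\le\int_Z\langle\dot q_{v+h},\dot r_h\rangle\,dt\longrightarrow0.$$

Consequently (10), divided by $\|h\|$, tends to zero in measure on $Z$. It is bounded, and (3) follows.

*(ii) $v=0$.* Let $h_j\to0$ in $\mathcal D\setminus\{0\}$. Passing to a subsequence, assume that $g_j:=h_j/\|h_j\|\to g$. By (P2), the sets $\Omega_j:=\Omega/\|h_j\|$ converge to the tangent cone $\mathcal T$ at $0$. Indicating the set by a superscript, we have

$$\frac{F_J(h_j)-F_J'(h_j)h_j}{\|h_j\|}=F_J^{\Omega_j}(g_j)-(F_J^{\Omega_j})'(g_j)g_j.\tag{11}$$

The boundary of $\mathcal T$ lies in the union of two lines, so almost every time is regular for $(\mathcal T,g)$. On each interval $J'$ supplied by Lemma 3.1, the derivatives of $F_{J'}^{\Omega_j}$ are equicontinuous near $g$. Hence $F_{J'}^{\Omega_j}\to F_{J'}^{\mathcal T}$ in $C^1$ there. The limit is positively homogeneous, so by Euler's identity the contribution of $J'$ to (11) tends to zero. Finitely many such intervals cover $J$ up to arbitrarily small measure. Thus (11) tends to zero. □

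## 4 Differentiability at All Data: A Controllability Criterion

We now identify the systems for which the hypotheses on $\Pi_\Omega$ in [17, Propositions 4.1 and 4.2] can be dropped. The zero arc provides no averaging, which is why we require $0\in\Omega$.

**Theorem 4.1.** *Under H.1–H.2, the following are equivalent.*

*(a) For every closed convex $\Omega\ni0$, every $y$ and every $t$, the map $\widehat f(t,\cdot)$ is B-differentiable on $\mathbb R^\ell$.*

*(b) For every closed convex $\Omega\ni0$, the map $S_\Omega$ is B-differentiable on $\mathbb R^{np}$.*

*(c) All the maps in (a) and (b) are semismooth everywhere.*

*(d) The pair $(A,B\xi)$ is controllable for every nonzero $\xi\in\mathbb R^m$.*

*Condition (d) implies $m\le2$.*

*Proof.* By the Hautus test, (d) says that $\zeta^TB\xi\ne0$ for every complex eigenvector $\zeta$ of $A^T$ and every real $\xi\ne0$. The equation $\zeta^TB\xi=0$ consists of at most two real equations, and of one if $\zeta$ is real. Thus (d) forces $m\le2$, and $A$ has no real eigenvalue if $m=2$.

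*Sufficiency of (d).* If $m=1$, then $\Pi$ is piecewise affine, and each $F_J$ is semismooth by dominated convergence. Let $m=2$. If $q_v$ lies in a line, then $\xi^T\dot q_v\equiv0$ for some $\xi\ne0$. Condition (d) gives $A^Tv=0$, so $v=0$. Hence Proposition 3.1 applies. In both cases (c) follows from (1), (2), (4) and (5). Clearly (c) implies (a) and (b).

*Necessity of (d).* Suppose that $(A,B\xi)$ is uncontrollable for a unit vector $\xi$. Then $\xi^Tq_v\equiv0$ for some $v\ne0$, while $q_v\not\equiv0$ by H.1. Fix a full index $k$, and scale $v$ so that $\|q_v(\bar t)\|=2$ at an interior point $\bar t$ of $I_k$. Use an orthonormal basis of $\mathbb R^m$ that begins with $q_v(\bar t)/2$ and $\xi$.

We take a variant of Shapiro's set [16]. With $\varepsilon_j:=1/j!$, let

$$g(s):=\sum_{j\ge1}\varepsilon_{4j}\,(|s|-\varepsilon_{4j+2})_+,\qquad \Omega:=\{x:x_1\le1-g(x_2)\}.$$

The function $g$ is even, convex, and locally piecewise affine away from $0$, and $g(0)=g'(0)=0$. For each $s\neq0$,

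$$\frac{g(\tau s)}{\tau^2}\to\infty\ \text{ along }\tau=\varepsilon_{4j+1},\qquad \frac{g(\tau s)}{\tau^2}\to0\ \text{ along }\tau=\varepsilon_{4j+3}.\tag{12}$$

Let $\mathcal R:=\{x:x_1>1,\ x_2=0\}$. If $x\notin\mathcal R$, then either $x\in\Omega$ or $\Omega$ is polyhedral near $\Pi x$. In either case $\Pi$ is directionally differentiable at $x$.

If $x\in\mathcal R$ and $\tau$ is small, the first two coordinates of $\Pi(x+\tau d)$ are $(1-g(\tau s),\tau s)$, where $s$ minimizes

$$(d_2-s)^2+\tau^{-2}g(\tau s)\big(2(x_1-1+\tau d_1)+g(\tau s)\big).$$

Comparison with $s=0$ shows that $s\to0$ along the first sequence in (12). Comparison with $s=d_2$ shows that $s\to d_2$ along the second. The difference quotient of $\Pi$ at $x$ therefore converges along both sequences, and the limits differ by $\xi\xi^Td$.

Choose $a\in\mathcal N$ with $L_ka=v$, and take $y=T(a)$. Let $Z$ be the set of times at which the optimal arcs lie in $\mathcal R$. It contains a neighborhood of $\bar t$. The two limits of $\langle b,T(a+\tau b)-T(a)\rangle/\tau$ differ by

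$$\sum_i\int_{Z\cap I_i}\big(\xi^TM(t)L_ib\big)^2dt.$$

This is positive for some $b\in\mathcal N$, because $k$ is full. Thus (b) fails.

Suppose that (a) holds. Then each $v_i$ is directionally differentiable at $z_*$. For $h\in\mathbb R^\ell$, put $\beta(s):=\mathbf 1_Z(s)\,\xi^TM(s)v_i'(z_*;h)$ on $I_i$. Equating the two limits of the difference quotient of $\widehat f(t,\cdot)$ gives

$$\int_0^tCe^{A(t-s)}B\xi\,\beta(s)\,ds=0,\qquad t\in[0,1].$$

By H.1, there is a least $j\ge0$ with $CA^jB\xi\ne0$. Differentiating $j+1$ times and applying Gronwall's inequality yields $\beta=0$ almost everywhere. Hence $\xi^TM(\bar t)v_k'(z_*;h)=0$ for all $h$. But $M(\bar t)$ is onto, and so is $v_k'(z_*;\cdot)$ by Lemma 2.1. This contradiction shows that (a) fails. □

## 5 Differentiability at Generic Data: The Role of the Input Dimension

The counterexample above uses special data. For two inputs and $A\neq0$, we show that such data are always exceptional.

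**Proposition 5.1.** *Let $m=1$, or let $m=2$ and $A\ne0$. If $0\in\operatorname{int}\Omega$, there is an open dense set of data $y$ such that $S_\Omega$ is $C^1$ near $y$ and $H$ is $C^1$ near $z_*$.*

*Proof.* It suffices to find, for each $1\le k\le n-1$, an open set $\mathcal G_k\subseteq\mathbb R^\ell$ on which $F_k$ is $C^1$ and which meets $V_k$ densely. Indeed, $\{a:L_ka\in\mathcal G_k\text{ for all }k\}$ is then open and dense in $\mathcal N$, and we apply (1), Lemma 2.1 and the inverse function theorem.

Call a boundary point *rough* if $\partial\Omega$ is not $C^2$ near it. The rough points form a closed set. Let $\mathcal G_k$ consist of the $v$ for which $q_v|_{I_k}$ satisfies the following conditions, the second being omitted if $m=1$.

- **(G1)** Whenever $q_v(t)\in\partial\Omega$, we have $\nu^T\dot q_v(t)\ne0$ for all unit outer normals $\nu$ there.
- **(G2)** There is no rough point $u$, with a unit outer normal $\nu$, such that the arc lies in $u+\mathbb R\nu$ and meets the closed ray $u+\mathbb R_+\nu$.

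By compactness of $I_k$ and of the unit sphere, both conditions are open.

*Smoothness on $\mathcal G_k$.* Let $\gamma$ be the gauge of $\Omega$, and let $\psi:=\gamma\circ q_v$. Where the Lipschitz function $\psi$ is differentiable, $\dot\psi=\langle g,\dot q_v\rangle$ for every subgradient $g$ of $\gamma$ at $q_v$. Since $\dot\psi=0$ almost everywhere on $\{\psi=1\}$, (G1) implies that the arc lies on $\partial\Omega$ only for a null set of times. For $m=1$, the covering argument of Corollary 3.1 now gives strict differentiability.

Let $m=2$. If the arc is curved, almost every exterior time is regular. If it lies in a line, consider an exterior time. Either (P3) applies, or the projection is a rough point. In the latter case, (G2) shows that the arc is nonconstant and that its line is not parallel to $\nu$. Then (R2) holds, except at the finitely many zeros of $\dot q_v$. By Corollary 3.1, $F_k$ is strictly differentiable at every point of $\mathcal G_k$, and hence is $C^1$ there.

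*Density of (G1).* For $s>0$, the vector $sv$ can violate (G1) only if $1/s=\psi(t)$ at a time where $\dot\psi$ vanishes or does not exist. These values of a Lipschitz function form a null set. Thus (G1) holds densely in $V_k$.

*Density of (G2).* Suppose that (G2) fails throughout a ball $U$ of $V_k$. By controllability, $q_v$ is constant only if $A^Tv=0$. By observability, $A\ne0$ implies $CA\ne0$. Thus (6) allows us to shrink $U$ so that none of its arcs is constant. Each $v\in U$ then determines a line $\mathcal L(v)$, which depends continuously on $v$ and is normal to $\Omega$ at a rough point.

If $0\notin\mathcal L(v)$, the lines $\mathcal L(sv)=s\mathcal L(v)$, for $s$ near $1$, are distinct and parallel. But $\Omega$ has at most two faces orthogonal to a given direction, and each has at most two rough points. Hence all the lines pass through $0$. They are not all equal, since (6) would then give $Ce^{At}B\xi\equiv0$ for some $\xi\ne0$. Their directions therefore fill an interval.

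Let $K$ bound the arcs of $U$. Let $E$ be the closed set of unit vectors $\nu$ that are outer normals at a rough point $s\nu$ with $0<s\le K$. We have shown that $E\cup(-E)$ has an interior point in the unit circle, and so $E$ has one. At each point of $E$, the gauge has a radial subgradient. Its angular derivative thus vanishes almost everywhere on an interval in $E$. The corresponding part of $\partial\Omega$ is circular, which contradicts roughness. □

For $m\ge3$, the normals met by an arc form a null subset of the sphere, and the boundary can be made to oscillate across this subset. Call $y$ *active* if, for some full index $k$, the optimal arc on $I_k$ leaves $\Omega$. For bounded $\Omega$, the active data form a nonempty open set by Lemma 2.1.

**Proposition 5.2.** *Let $m\ge3$, or let $m=2$ and $A=0$. Every convex body can be approximated in the Hausdorff metric by convex bodies $\Omega$ with $C^{1,1}$ boundary such that $S_\Omega$ fails to be directionally differentiable on a dense subset of the active data.*

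*Proof.* *Step 1: a second order test.* Put

$$\Psi(a):=\frac12\sum_{k=1}^{n-1}\int_{I_k}\rho(M(t)L_ka)^2dt,$$

$$\Theta_\tau(\Omega,a):=\sum_b\frac{\Psi(a+\tau b)-2\Psi(a)+\Psi(a-\tau b)}{\tau^2},\qquad 0<\tau\le1,$$

where $b$ runs over a fixed basis of $\mathcal N$. By (P1), $T+\nabla\Psi$ is linear. Hence $\Theta_\tau$ converges as $\tau\downarrow0$ whenever $T$ is directionally differentiable at $a$. The time integrand of $\Theta_\tau$ is uniformly bounded. By (P2), it converges at times when the arc lies in $\Omega$.

Bodies with smooth support function and positive radii of curvature are dense [15, Section 3.4]. Let $\varphi_0$ be the support function of such a body, and let $\mathbb S$ be the unit sphere. For small $\delta>0$ and $\|g\|_{C^{1,1}(\mathbb S)}\le\delta$, the homogeneous extension of $\varphi=\varphi_0+g$ has tangential Hessian between $cI$ and $KI$ almost everywhere on $\mathbb S$. It is therefore the support function of a body $\Omega$ with $C^{1,1}$ boundary. The map $(\nu,\rho)\mapsto\nabla\varphi(\nu)+\rho\nu$ is a locally bi-Lipschitz bijection of $\mathbb S\times[0,\infty)$ onto the complement of $\operatorname{int}\Omega$, on which

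$$\rho(x)=\max_{\nu'\in\mathbb S}\big(x^T\nu'-\varphi(\nu')\big).\tag{13}$$

Let $x\notin\Omega$ have normal $\nu$. Suppose that along a sequence $\tau\downarrow0$, uniformly for $\nu'\in\mathbb S$ with $\nu'-\nu=O(\tau)$,

$$\varphi(\nu')-\nabla\varphi(\nu)^T\nu'=\tfrac12(\nu'-\nu)^TR(\nu'-\nu)+o(\tau^2),\tag{14}$$

where $R$ is a symmetric operator on $\nu^\perp$, extended by zero. Substituting $\nu'=\nu+\tau\zeta+O(\tau^2)$ in (13) and maximizing over $\zeta\perp\nu$ gives

$$\rho(x+\tau d)=\rho(x)+\tau\nu^Td+\tfrac12\tau^2d_\perp^T(\rho(x) I+R)^{-1}d_\perp+o(\tau^2),$$

where $d_\perp$ is the component of $d$ in $\nu^\perp$. Along this sequence, the symmetric second quotient of $\rho^2/2$ thus tends to

$$(\nu^Td)^2+\rho\,d_\perp^T(\rho I+R)^{-1}d_\perp.\tag{15}$$

In particular, it converges as $\tau\downarrow0$ if $\varphi$ is smooth near $\nu$.

*Step 2: creating one singularity.* Let $U_0,U_1,\dots$ be a countable base of balls in $\mathcal N$. We construct increasing bodies $\Omega_j$ with support functions $\varphi_j$, starting from $\varphi_0$, and select at most one point in each ball.

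For $a\in\mathcal N$, let $\Gamma(a)\subset\mathbb S$ be the set of normals attached to those points of its $n-1$ arcs that are not interior to the current body. This set is compact and has finite length, and it is finite if $A=0$. Under our hypotheses it is nowhere dense. We maintain compact nowhere dense sets $\Gamma_j$, with $\Gamma_0=\emptyset$, such that $\varphi_j$ is smooth off $\Gamma_j$ and $\Gamma(a)\subseteq\Gamma_j$ for all previously selected $a$.

If no $a\in U_j$ has an arc with full index that leaves $\Omega_j$, change nothing. Otherwise select $a\in U_j$, a full $k$, and $\bar t\in\operatorname{int}I_k$ such that $q:=ML_ka$ satisfies

$$q(\bar t)\notin\Omega_j,\qquad \bar\nu:=\nu(q(\bar t))\notin\Gamma_j.$$

This is possible because $M(\bar t)L_k$ maps $\mathcal N$ onto $\mathbb R^m$. If $\Theta_\tau(\Omega_j,a)$ has no limit, keep the body and adjoin $\Gamma(a)$ to $\Gamma_j$.

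Suppose that it has a limit. The curve $\nu(q(t))$ is smooth near $\bar t$. After moving $\bar t$ slightly, it is locally constant or immersed, and the latter occurs only if $m\ge3$. Choose a small open cap $W\ni\bar\nu$ whose closure misses $\Gamma_j$. There is a smooth function $\sigma$ on $W$ with $|\sigma|<1/10$, $\nabla\sigma\ne0$, and $\sigma(\nu(q(t)))=0$ for $t$ near $\bar t$. Take a smooth cutoff $\kappa\ge0$ supported in $W$, with $\kappa(\bar\nu)>0$, and set

$$\varphi_{j+1}:=\varphi_j+g,\qquad g:=\alpha\kappa\,\sigma^2\sin^2\big(\log\log(1/|\sigma|)\big),$$

with $g=0$ where $\sigma=0$. Here $\alpha>0$ is small, and $\|g\|_{C^{1,1}}=O(\alpha)$. Since $g\ge0$, formula (13) shows that a point keeps its normal and its distance whenever $g$ vanishes at that normal.

We split the times in $\Theta_\tau(\Omega_{j+1},a)$ into three classes.

1. *Exterior times with normal in $\Gamma_j$.* These times are the same for both bodies, and the two distance functions agree near the corresponding points. Their total contribution converges for $\Omega_j$, since $\Theta_\tau(\Omega_j,a)$ and the contribution of all other times converge. It therefore converges for $\Omega_{j+1}$.

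2. *Exterior times with normal in $W\cap\{\sigma=0\}$.* Note that $\log\log(1/|\tau s|)-\log\log(1/\tau)\to0$ locally uniformly in $s\neq0$. Along $\log\log(1/\tau)\in\pi\mathbb Z$, (14) thus holds with the tangential Hessian $R$ of $\varphi_j$. Along $\log\log(1/\tau)\in\pi\mathbb Z+\pi/2$, it holds with $R+2\alpha\kappa\nabla\sigma\nabla\sigma^T$. By (15), the first limit of the integrand is at least the second. The inequality is strict near $\bar t$, because the vectors $M(t)L_kb$ span $\mathbb R^m$.

3. *All other times.* The integrand converges by Step 1.

Hence $\Theta_\tau(\Omega_{j+1},a)$ has no limit. Adjoin $\Gamma(a)$ and $\operatorname{supp}\kappa\cap\{\sigma=0\}$ to $\Gamma_j$.

*Step 3: preserving earlier singularities.* For each selected $a'$, record the gap $\operatorname{osc}(a')>0$ between the upper and lower limits of $\Theta_\tau$ at the end of the step in which it was selected.

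If $a'$ was selected before step $j$, the support of $g$ misses $\Gamma(a')$. The distance function is therefore unchanged on a neighborhood of the arcs of $a'$, and this neighborhood does not depend on $\alpha$. Consequently

$$\sup_{0<\tau\le1}|\Theta_\tau(\Omega_{j+1},a')-\Theta_\tau(\Omega_j,a')|\longrightarrow0\qquad\text{as }\alpha\downarrow0.$$

Choose $\alpha$ so that this supremum is at most $2^{-j-3}\operatorname{osc}(a')$ for each earlier $a'$, and so that $\|g\|_{C^{1,1}}\le2^{-j-1}\delta$.

The bodies increase to a body $\Omega$ with $\|\varphi-\varphi_0\|_{C^{1,1}}\le\delta$. At each selected point, at least half of the recorded gap survives. Since $\Omega_j\subseteq\Omega$, every $U_j$ that corresponds to active data for $\Omega$ contains a selected point. Lemma 2.1 completes the proof. □

Propositions 5.1 and 5.2 cover complementary cases, and together they give the second classification.

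**Theorem 5.1.** *Under H.1–H.2, the following are equivalent.*

*(a) For every closed convex $\Omega$ with $0\in\operatorname{int}\Omega$, the map $S_\Omega$ is $C^1$ on an open dense set.*

*(b) For every such $\Omega$, the map $S_\Omega$ is B-differentiable on an open dense set.*

*(c) Either $m=1$, or $m=2$ and $A\ne0$.*

## 6 Local Convergence Analysis of Newton's Method

We consider the Newton iteration of [17] with unit steps:

$$H(z^j)+H'(z^j;d^j)=0,\qquad z^{j+1}=z^j+d^j.\tag{16}$$

The passage from semismoothness to superlinear convergence follows Qi and Sun [14].

**Theorem 6.1.** *Assume H.1–H.2, and let $\lambda>0$ be arbitrary.*

*(i) The iteration (16) is well defined near $z_*$ and converges locally Q-superlinearly in each of the following cases: for all data, if $0\in\Omega$ and Theorem 4.1(d) holds; and for an open dense set of data, if $0\in\operatorname{int}\Omega$ and Theorem 5.1(c) holds.*

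*(ii) Let $m=2$, and suppose that every time on every optimal arc of $(\bar\Omega,y)$ is regular. Then there are $\delta,K>0$ such that, for all closed convex $\Omega$ near $\bar\Omega$ and all $z^0$ with $\|z^0-z_*(\Omega)\|\le\delta$, the iteration converges and*

$$\|z^{j+1}-z_*(\Omega)\|\le K\|z^j-z_*(\Omega)\|^{3/2}.$$

*Proof.* Wherever $H$ is B-differentiable, Lemma 2.1 shows that $H'(z;\cdot)$ is a bi-Lipschitz bijection with uniform constants. The Newton direction $d$ is then unique, and

$$\|z+d-z_*\|\le K\|H(z)+H'(z;z_*-z)\|.\tag{17}$$

In (i), $H$ is semismooth at $z_*$ by Theorem 4.1 or Proposition 5.1. Since $H'(z;z_*-z)=V(z_*-z)$ for some $V\in\partial H(z)$, the right side of (17) is $o(\|z-z_*\|)$.

In (ii), Lemma 2.1 shows that $z_*$ and $v_k(z_*)$ depend continuously on $\Omega$. Cover each $I_k$, $k\ge1$, by finitely many intervals from Lemma 3.1. By (1), $H'$ is $1/2$-Hölder on a fixed ball around $z_*(\bar\Omega)$, with one constant for all nearby $\Omega$. The right side of (17) is then at most $K\|z-z_*\|^{3/2}$. □

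The next result shows that the hypothesis of (ii) is generic for a large class of systems.

**Proposition 6.1.** *Let $m=2$, $\operatorname{rank}[B\ \ AB]=4$, and $\operatorname{int}\Omega\neq\emptyset$. For almost every $v\in\mathbb R^\ell$, all times in $[0,1]$ are regular. Consequently, Theorem 6.1(ii) applies to almost all data whose optimal arcs with non-full index lie in $\operatorname{int}\Omega$.*

*Proof.* The map $v\mapsto(q_v(t),\dot q_v(t))$ is onto $\mathbb R^4$ for each $t$. The pairs $(u,\nu)$ of a boundary point and a unit outer normal form a Lipschitz image of the curve $\{\rho=1\}$. Hence the pairs $(u,s\nu)$ and $(u,s\eta)$, $s\in\mathbb R$, form a set of Hausdorff dimension at most two. The pairs $(t,v)$ that violate (R3) at a boundary point thus have dimension at most $\ell-1$, and the corresponding $v$ form a null set.

Now let $(\bar t,\bar v)$ violate (R2) at an exterior point. Choose $h$ with $q_h(\bar t)=0$ and $\dot q_h(\bar t)=\eta$. Near $(\bar t,\bar v)$, the function $\omega(t,v+sh)$ increases in $s$ at rate at least $1/2$. The last inequality in (8), in integrated form, extends to all $v$ by continuity. It gives $\omega(t',v+sh)=O(|t'-t|^2)$ whenever $t$ is irregular for $v+sh$.

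For fixed $v$, two irregular pairs $(t,s)$ and $(t',s')$ in this neighborhood therefore satisfy $|s-s'|\le K|t-t'|^2$. The corresponding values of $s$ form a null set. Fubini's theorem and a countable covering prove the first assertion. The second follows from Lemma 2.1. □

**Remark 6.1.** For $m\ge3$, there is no analogue of the uniform estimate (7), even among polytopes. Let $y$ be active for a convex body $\bar\Omega$. Suppose that the maps $S_P$, for all polytopes $P$ near $\bar\Omega$, had equicontinuous derivatives on a fixed neighborhood of $y$. By the Arzelà–Ascoli theorem, $S_\Omega$ would be $C^1$ there for every nearby body. This contradicts Proposition 5.2.

## 7 Examples

**Example 7.1.** Let $n\ge2$, $B=C=I_2$, and

$$A=\begin{bmatrix}0&-\beta\\ \beta&0\end{bmatrix}.$$

For every $\beta\ne0$, Theorem 4.1(d) holds. The spline is then semismooth at all data for every closed convex $\Omega\ni0$, including the set constructed in Section 4. For $\beta=0$, Proposition 5.2 applies instead. Thus an arbitrarily slow rotation restores directional differentiability.

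**Example 7.2.** Consider the vector spline $f^{(r)}=u\in\mathbb R^m$ with $r\ge2$ and $n\ge2r$. The full indices are $r\le k\le n-r$. Since $A$ is nilpotent, Theorem 4.1(d) fails for $m\ge2$. For planar curves, Propositions 5.1 and 6.1 apply. For space curves, Proposition 5.2 applies, however large $r$ is.

**Example 7.3.** The exponent in (7) cannot be increased. Take $m=2$ and $r=3$ in Example 7.2, so that the arcs are all quadratic curves. Let $\Omega=[-1,1]^2$ and $\bar t\in\operatorname{int}I_k$, and define $v^s$ by

$$q_{v^s}(t)=\big(3+t,\ 1+s-(t-\bar t)^2\big).$$

All times in $I_k$ satisfy (R2) at $s=0$. For small $s>0$,

$$F_k'(v^0)-F_k'(v^s)=\int_{|t-\bar t|<\sqrt s}M(t)^T\operatorname{diag}(0,1)\,M(t)\,dt.$$

This has norm of order $\sqrt s$, while $\|v^s-v^0\|$ is proportional to $s$.

## 8 Conclusion

Under H.1–H.2, we have determined when a shape restricted smoothing spline is differentiable without any smoothness assumption on its convex constraint set. At all data, for sets containing the origin, the criterion is controllability through each input direction. On an open dense set of data, for sets with the origin in their interior, it is that $m=1$, or $m=2$ and $A\ne0$. For two inputs and regular optimal arcs, the same averaging mechanism gives a local Newton estimate that is stable under polygonal approximation. For three or more inputs, it remains open to characterize the individual convex sets whose splines are semismooth.

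## References

[1] S.S. Akmal, N.M. Nam, and J.J.P. Veerman. On a convex set with nondifferentiable metric projection. *Optimization Letters*, Vol. 9, pp. 1039–1052, 2015.

[2] J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. *Mathematical Programming*, Vol. 117, pp. 5–19, 2009.

[3] J.F. Bonnans, R. Cominetti, and A. Shapiro. Sensitivity analysis of optimization problems under second order regular constraints. *Mathematics of Operations Research*, Vol. 23, pp. 806–831, 1998.

[4] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[5] A.L. Dontchev, H.-D. Qi, and L. Qi. Quadratic convergence of Newton's method for convex interpolation and smoothing. *Constructive Approximation*, Vol. 19, pp. 123–143, 2003.

[6] M. Egerstedt and C. Martin. *Control Theoretic Splines*. Princeton University Press, 2010.

[7] F. Facchinei and J.S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer-Verlag, 2003.

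[8] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, Vol. 76, pp. 110–125, 1988.

[9] A. Hauswirth, F. Dörfler, and A. Teel. On the differentiability of projected trajectories and the robust convergence of non-convex anti-windup gradient flows. arXiv:2003.02551, 2020.

[10] R.B. Holmes. Smoothness of certain metric projections on Hilbert space. *Transactions of the AMS*, Vol. 184, pp. 87–100, 1973.

[11] J.B. Kruskal. Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping. *Proceedings of the AMS*, Vol. 23, pp. 697–703, 1969.

[12] J.S. Pang and D. Stewart. Solution dependence on initial conditions in differential variational inequalities. *Mathematical Programming*, Vol. 116, pp. 429–460, 2009.

[13] L. Qi, A. Shapiro, and C. Ling. Differentiability and semismoothness properties of integral functions and their applications. *Mathematical Programming*, Vol. 102, pp. 223–248, 2005.

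[14] L. Qi and J. Sun. A nonsmooth version of Newton's method. *Mathematical Programming*, Vol. 58, pp. 353–367, 1993.

[15] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd Edition, 2014.

[16] A. Shapiro. Directionally nondifferentiable metric projection. *Journal of Optimization Theory and Applications*, Vol. 81, pp. 203–204, 1994.

[17] J. Shen and T.M. Lebair. Shape restricted smoothing splines via constrained optimal control and nonsmooth Newton's methods. *Automatica*, Vol. 53, pp. 216–224, 2015. Numbering refers to the preprint of January 24, 2014.

[18] H. Yin, C. Ling, and L. Qi. Convergence rate of Newton's method for $L_2$ spectral estimation. *Mathematical Programming*, Vol. 107, pp. 539–546, 2006.

[19] E.H. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*, pp. 237–424. Academic Press, 1971.
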